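# Optimal Oracle Complexity for the Sum of a Lipschitz Function and a Nonconvex Separable Function via Rounding of Averaged Proximal Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $F+\phi$, where $F$ is a $G$-Lipschitz function accessed through stochastic gradients, $\phi$ is any proper lower semicontinuous separable function accessed through its proximity operator, and the initial gap is $\Delta<\infty$. We seek a point at which an *exact* proximal subgradient of $\phi$ cancels, up to $\epsilon$, an element of the Goldstein $\delta$-subdifferential of $F$. This is a finite-precision form of the gradient mapping-type criticality of Kume and Yamada. We find such a point, with probability at least $3/4$, in $O((\Delta+G\delta)G^2\delta^{-1}\epsilon^{-3})$ oracle calls. The constant is absolute, and the bound matches the known lower bound for $\phi=0$ when $G\delta\le\Delta\lesssim G^2\delta/\epsilon$. The key step is a rounding theorem: averages of suitably clipped proximal slopes along a short path are exact proximal slopes at a nearby point. When the components of the regularizer are explicitly known, we also treat group penalties and compositions with linear maps. For separable Lipschitz losses of smooth Lipschitz maps, we obtain a deterministic $O(\epsilon^{-5/2})$ bound without weak convexity or prox-regularity.

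**Keywords:** stationarity measure, nonsmooth nonconvex optimization, Goldstein subdifferential, separable regularizer, oracle complexity

**MSC Classification:** 49J52, 65K10, 90C26, 90C60

## 1 Introduction

A stationarity measure can guide an algorithm only if it can be made small with a predictable amount of work. For a general Lipschitz function $F$ on a Euclidean space $\mathcal X$, the distance from $0$ to the subdifferential fails this test [12, 19]. The usual substitute is the *Goldstein subdifferential* [6]
$$
\partial_\delta F(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial_{\rm C}F(y),
$$
where $\partial_{\rm C}$ is the Clarke subdifferential. Cutkosky, Mehta and Orabona [3] showed that the optimal number of stochastic gradients for reaching $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$ has order $\delta^{-1}\epsilon^{-3}$.

For a sum $F+\phi$ of two nonconvex nonsmooth functions, Kume and Yamada [13] introduced the measure
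$$
\mathcal M_\gamma^{F,\phi}(x):=\operatorname{dist}\Big(0,\ \frac{x-\operatorname{prox}_{\gamma\phi}(x-\gamma\,\partial_{\rm L}F(x))}{\gamma}\Big).\tag{1}
$$
Their algorithm for nonsmooth $F$ needs a smoothing function of $F$, lower regularity of $F$, and prox-regularity of $\phi$. They close by asking what proximal subgradient-type methods can guarantee beyond weak convexity.

We study a quantitative version of this question, in which $\partial_{\rm L}F$ in (1) is replaced by $\partial_\delta F$. The subgradients of $\phi$ are **not** convexified. Convexifying them would, for example, declare the origin stationary for $\phi=-|\cdot|$.

Gradient mappings built on $\partial_\delta F$ were introduced for convex constraints in [11]. Optimal rates were recently obtained for composite problems with convex regularizers [9] and for constrained problems [2]; see [5] for deterministic methods under constraints. Stochastic rates with nonconvex $\phi$ are available for smooth $F$ [18], and for weakly convex $F$ over proximally smooth sets [4].

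Many nonconvex regularizers are separable, including the $\ell_0$ and $\ell_q$ penalties, SCAD, MCP, the capped $\ell_1$ penalty, and quantization constraints. We show that separability alone gives the rate of the unregularized problem. To cover compositions as well, we consider
$$
\operatorname*{minimize}_{x\in\mathcal X}\ J(x):=F(x)+g(S(x)).\tag{2}
$$

**Assumption 1.1 (Standing assumption for (2)).**

(a) $F$ is $G$-Lipschitz on $\mathcal X$. At Lebesgue almost every $x$, an oracle returns a random vector $\hat v$ with $\mathbb E\hat v=\nabla F(x)$ and $\mathbb E\|\hat v\|^2\le G^2$. Each call uses fresh randomness.

(b) $g(y)=\sum_{i=1}^m g_i(y_i)$ is proper, lower semicontinuous, and prox-bounded with threshold $\gamma_g>0$. We let $L_i$ be the Lipschitz constant of $g_i$, with $L_i=+\infty$ if $g_i$ is not Lipschitz.

(c) $S:\mathcal X\to\mathbb R^m$ is continuously differentiable with $\|{\rm D}S\|\le B$, where $B>0$. For some $\beta\ge0$ and all $x,z$,
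$$
\sum_i L_i\,|S_i(x+z)-S_i(x)-\langle\nabla S_i(x),z\rangle|\le\tfrac\beta2\|z\|^2\qquad(\infty\cdot0:=0).
$$

Every affine $S$ satisfies (c) with $\beta=0$, whatever $g$ is. The contributions of this paper are as follows.

1. Theorem 3.2 converts averaged proximal slopes of a separable function into an exact one. There is no loss in the dimension or in the accuracy.
2. For $S=\mathrm{Id}$ and $J$ bounded below, Theorem 5.1 gives the optimal rate $\delta^{-1}\epsilon^{-3}$, uniformly over all separable regularizers. Each iteration uses one stochastic gradient and one proximity evaluation.
3. Suppose that the $g_i$ are explicitly known. Corollary 5.4 treats affine $S$ without a constraint qualification, when $F$ and $g$ are bounded below. Corollary 5.5 gives a deterministic $O(\epsilon^{-5/2})$ bound for the composite model of [13] with separable loss and regularizer, under global Lipschitz assumptions on the loss and the smooth data.
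4. Theorem 6.2 extends the stochastic gradient count of Theorem 5.1 to explicitly known block-separable regularizers, including nondecreasing group penalties.

Several ingredients come from earlier work. The iteration is the online-to-nonconvex conversion of [3], with the segment sampling of [19] and the extragradient inequality of [14, 15]. Replacing nonconvex terms by Moreau envelopes goes back at least to [10], and convex majorization of penalties is classical [20]. The scalar argument is related to Tarski's intermediate value theorem for functions with one-sided jumps [17]. The new ingredient is a majorant all of whose slopes are nearby proximal slopes, together with its dimension-free rounding along a path.

Section 2 collects preliminaries, and Section 3 proves the rounding theorem. Sections 4 and 5 present the algorithm and its applications. Section 6 treats blocks, and Section 7 concludes.

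**Notation.** $\partial_{\rm P}$, $\partial_{\rm F}$ and $\partial_{\rm L}$ denote the proximal, Fréchet and limiting subdifferentials [16]. A function is *lower regular* if the last two coincide. $\Pi_\rho$ is the projection onto $\{u:\|u\|\le\rho\}$. All selections are taken to be measurable.

## 2 Preliminaries on nonsmooth analysis

Let $g$ be proper, lower semicontinuous and prox-bounded, and let $\gamma\in(0,\gamma_g)$. Its Moreau envelope and its set of *proximal slopes* are
$$
e(y):=\min_p\Big(g(p)+\frac{\|p-y\|^2}{2\gamma}\Big),\qquad W(y):=\frac{y-\operatorname{prox}_{\gamma g}(y)}{\gamma}.
$$
The *$\gamma$-level proximal subdifferential* [8] is
$$
\partial_{\rm P}^\gamma g(p):=\{w: p\in\operatorname{prox}_{\gamma g}(p+\gamma w)\}\subset\partial_{\rm P}g(p).
$$
Thus
$$
w\in W(c)\iff w\in\partial^\gamma_{\rm P}g(c-\gamma w).\tag{3}
$$

**Fact 2.1 (Proximal slopes; [16, Thm. 1.25, Exm. 5.23, Exm. 10.32]).** The mapping $W$ has nonempty values and a closed graph. The envelope $e$ is locally Lipschitz, and $W(y)=\{\nabla e(y)\}$ wherever $e$ is differentiable.

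Adding the inequalities that define two proximal points shows that $\operatorname{prox}_{\gamma g}$ is monotone. For separable $g$, the envelope is the sum of the scalar envelopes $e_i$, and $W$ is the product of the scalar mappings $W_i$.

**Fact 2.2 (Averaging; see, e.g., [3]).** Let $F$ be $G$-Lipschitz and let $\zeta$ be uniform on the unit ball. Then $F_r(x):=\mathbb EF(x+r\zeta)$ is continuously differentiable, $|F_r-F|\le Gr$, and $\nabla F_r(x)=\mathbb E\nabla F(x+r\zeta)$.

**Definition 2.3 (Approximate critical point).** A point $p$ is *$(\gamma,\delta,\epsilon)$-critical* for $F+\phi$ if $\|v+w\|\le\epsilon$ for some $v\in\partial_\delta F(p)$ and $w\in\partial^\gamma_{\rm P}\phi(p)$.

For lower regular $F$ and $\delta=\epsilon=0$, this says exactly that $\mathcal M^{F,\phi}_\gamma(p)=0$. In general, let $\mathcal M_{\gamma,\delta}$ denote (1) with $\partial_\delta F$ in place of $\partial_{\rm L}F$. The point $\hat x:=p+\gamma(v+w)$ satisfies $p\in\operatorname{prox}_{\gamma\phi}(\hat x-\gamma v)$. Hence
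$$
\|\hat x-p\|\le\gamma\epsilon,\qquad \mathcal M_{\gamma,\delta+\gamma\epsilon}(\hat x)\le\epsilon.\tag{4}
$$

## 3 Rounding of averaged proximal slopes

### 3.1 Majorants of a scalar Moreau envelope

Let $m=1$ and fix a selection $\omega(t)\in W(t)$. Monotonicity of the proximity operator gives
$$
\omega(t')\le\omega(t)+(t'-t)/\gamma\qquad(t\le t').\tag{5}
$$
For an *anchor* $a\in\mathbb R$, define the *running slope* $s$ and the *clipped slope* $\tilde s$ by
$$
s(t):=\begin{cases}\sup_{[a,t]}\omega,&t\ge a,\\ \inf_{[t,a]}\omega,&t<a,\end{cases}
\qquad
\tilde s(t):=\begin{cases}\max\{\omega(t),\omega(a)\},&t\ge a,\\ \min\{\omega(t),\omega(a)\},&t<a.\end{cases}
$$

**Lemma 3.1 (Basic properties of $s$ and $\tilde s$).**

(a) $s$ is nondecreasing and $\gamma^{-1}$-Lipschitz, and $s(a)=\omega(a)$.

(b) $\tilde s(t)$ lies between $\omega(a)$ and $s(t)$.

(c) Both $M(t):=e(a)+\int_a^t s$ and $\tilde M(t):=e(a)+\int_a^t\tilde s$ majorize $e$.

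(d) For every $t$, there is $c$ between $a$ and $t$ with $s(t)\in W(c)$.

*Proof.* Monotonicity of $s$ and (b) follow from the definitions.

If $a\le t<t'$, then (5) bounds $\omega$ on $[t,t']$ from above by $s(t)+(t'-t)/\gamma$. If $t<t'\le a$, it bounds $\omega$ on $[t,t']$ from below by $s(t')-(t'-t)/\gamma$. This proves (a).

By Fact 2.1, $e(t)=e(a)+\int_a^t\omega$. Both slopes are at least $\omega$ to the right of $a$ and at most $\omega$ to the left of $a$. This proves (c).

For (d), take points $t_k$ between $a$ and $t$ with $\omega(t_k)\to s(t)$. Pass to a convergent subsequence and use the closedness of the graph of $W$. ∎

### 3.2 Rounding along a path

For separable $g$ and an anchor $a\in\mathbb R^m$, apply $\omega,s,\tilde s$ coordinatewise. Let $M$ and $\tilde M$ be the sums of the scalar majorants.

**Theorem 3.2 (Dimension-free rounding).** Let $\Gamma\subset\mathbb R^m$ be a polygonal path that starts at $a$ and has length at most $\rho$.

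(a) Let $w$ belong to the closed convex hull of $s(\Gamma)\cup\tilde s(\Gamma)$. Then $\|w-\omega(a)\|\le\rho/\gamma$, and there is $c$ with
$$
\|c-a\|\le\rho,\qquad w\in W(c).
$$

(b) Let $w$ be an average of $\tilde s$ over finitely many points of $\Gamma$, with $\omega$ known at these points and at $a$. Then $l$ further evaluations of $\operatorname{prox}_{\gamma g}$ produce $c$ with
$$
\|c-a\|\le\rho,\qquad\|\omega(c)-w\|\le2^{-l}\rho/\gamma.
$$

*Proof.* (a) Let $a=y^0,y^1,\dots,y^n$ be the vertices of $\Gamma$, and put $\tau_i:=\sum_j|y_i^j-y_i^{j-1}|$. Minkowski's inequality gives
$$
\|\tau\|\le\sum_j\|y^j-y^{j-1}\|\le\rho .
$$
Thus $\Gamma$ lies in the box $Q:=\prod_i[a_i-\tau_i,a_i+\tau_i]$, and the whole box lies within distance $\rho$ of $a$.

By Lemma 3.1(a), the set $s(Q)$ is again a closed box, and it lies within distance $\rho/\gamma$ of $\omega(a)$. By Lemma 3.1(b), it contains $\tilde s(Q)$. Hence $w\in s(Q)$. Lemma 3.1(d), applied in each coordinate, gives $c\in Q$ with $w\in W(c)$.

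(b) If $w_i=\omega_i(a_i)$, take $c_i=a_i$. If $w_i>\omega_i(a_i)$, one of the given points $y$ has $y_i>a_i$ and $\omega_i(y_i)\ge w_i$. If $w_i<\omega_i(a_i)$, one of them has $y_i<a_i$ and $\omega_i(y_i)\le w_i$.

In the last two cases we have an interval $[t,t']$, with endpoints $a_i$ and $y_i$, such that $\omega_i(t)\le w_i\le\omega_i(t')$. Bisect it while preserving these inequalities. After $l$ steps, (5) gives $0\le w_i-\omega_i(t)\le2^{-l}\tau_i/\gamma$, and we take $c_i=t$. One proximity evaluation performs a bisection step in all coordinates at once. ∎

**Remark 3.3 (Goldstein stationarity of $F+e$ is not enough).** Without clipping, the slopes $\pm1$ of $g=-|\cdot|$ average to $0$, which is not a proximal slope anywhere.

The path matters even in the convex case. Let $g$ be the indicator of $(-\infty,0]^m$, and take $\sqrt m=G/(4\epsilon)$, $\gamma=\delta/G$, and $F(x)=-2\epsilon m^{-1/2}\sum_ix_i$. Let $x=-\frac\delta2(1,\dots,1)$. Averaging over the $m$ points obtained by raising one coordinate of $x$ by $\delta$ shows that $0\in\partial_\delta(F+e)(x)$. However, a $(\gamma,\delta,\epsilon)$-critical point has at least $3m/4$ zero coordinates. Its distance from $x$ is therefore at least $\sqrt3\,G\delta/(16\epsilon)$.

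## 4 A proximal subgradient-type algorithm with rounding

Algorithm 1 has two variants. *Variant P* accesses $g$ only through its proximity operator. *Variant E* is for explicitly known $g_i$: it evaluates $s_i$ and its primitive, and it solves the scalar rounding problems exactly.

These operations are elementary when $g_i$ is piecewise quadratic with finitely many pieces. For example, let $g_i=\lambda\|\cdot\|_0$ and $\tau=\sqrt{2\lambda\gamma}$. Then $\gamma s_i$ is the projection onto $[-\tau,\tau]$ if $|a_i|<\tau$, and onto $[-\tau,0]$ if $a_i>\tau$.

Given $r>0$ and $n\in\mathbb N$, put $D:=r/n$. Define the stepsize $\eta$ and the error $\vartheta$ by
$$
\begin{aligned}
\text{(P)}\quad&\frac1\eta:=\frac{(G+B^2r/\gamma)\sqrt n}{D},&&\vartheta:=\frac{G+B^2r/\gamma}{\sqrt n};\\
\text{(E)}\quad&\frac1\eta:=\frac{G\sqrt n}{D}+\frac{B^2}{\gamma},&&\vartheta:=\frac{2G}{\sqrt n}+\frac{B^2r}{\gamma n^2}.
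\end{aligned}
$$

**Algorithm 1.** *Input:* $x_1\in\operatorname{dom}J$, $\gamma\in(0,\gamma_g)$, $r>0$, and $n,K\in\mathbb N$.

For each epoch $k=1,\dots,K$:

1. Set $a:=S(x_k)$, $A:={\rm D}S(x_k)$, and $z_0:=u_1:=0$. Use $a$ as the anchor of $s$ and $\tilde s$.
2. For $j=1,\dots,n$:
   - Set $\hat w_j:=\omega(a)$ in Variant P, and $\hat w_j:=\int_0^1s(a+A(z_{j-1}+\theta u_j))\,d\theta$ in Variant E.
   - Set $d_j:=\Pi_D(u_j-\eta A^{\mathsf T}\hat w_j)$ and $z_j:=z_{j-1}+d_j$.
   - Draw $\theta_j$ uniformly from $[0,1]$ and $\zeta_j$ uniformly from the unit ball. Let $\hat v_j$ be the oracle output at $\xi_j:=x_k+z_{j-1}+\theta_jd_j+r\zeta_j$.
   - Set $w_j:=\tilde s(a+A(z_{j-1}+\theta_jd_j))$ in Variant P, and $w_j:=\int_0^1s(a+A(z_{j-1}+\theta d_j))\,d\theta$ in Variant E.
   - Set $u_{j+1}:=\Pi_D(u_j-\eta(\hat v_j+A^{\mathsf T}w_j))$.
3. Set $\bar w_k:=\frac1n\sum_jw_j$ and $x_{k+1}:=x_k+z_n$.

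*Output:* Choose $k$ uniformly from $\{1,\dots,K\}$, and set $x:=x_k$ and $w:=\bar w_k$. Obtain $c$ from Theorem 3.2(a), and set $p:=c-\gamma w$. In Variant P, Theorem 3.2(b) carries out this rounding to any desired precision.

**Theorem 4.1 (Convergence analysis of Algorithm 1).** Let Assumption 1.1 hold, and suppose that $\Delta_\gamma:=J(x_1)-\inf(F+e\circ S)<\infty$. Put $\Phi:=F_r+e\circ S$.

(a) The output satisfies
$$
w\in\partial^\gamma_{\rm P}g(p),\qquad\|p+\gamma w-S(x)\|\le Br,\qquad\|w-\omega(S(x))\|\le Br/\gamma .
$$

(b) $\mathbb E\Phi(x_{k+1})\le\mathbb E\Phi(x_k)+r\vartheta+\beta r^2/2$ for every $k$.

(c) There is a random vector $v$, lying in $\partial_{2r}F(x)$ almost surely, such that
$$
\mathbb E\|v+{\rm D}S(x)^{\mathsf T}w\|\le\frac{\Delta_\gamma+2Gr}{rK}+2\vartheta+\frac{\beta r}{2}.\tag{6}
$$

*Proof.* (a) The path through $a+Az_0,\dots,a+Az_n$ has length at most $BnD=Br$. Apply Theorem 3.2(a) and (3).

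(b) Fix an epoch and condition on $x_k$. Put
$$
q_j:=\hat v_j+A^{\mathsf T}w_j,\qquad h_j:=A^{\mathsf T}\hat w_j,\qquad \bar q_k:=\frac1n\sum_jq_j .
$$
Sum Lemma A.1 over $j$, and choose the comparison vector of norm $D$ opposite to $\bar q_k$. This gives
$$
\sum_j\langle q_j,d_j\rangle\le-r\|\bar q_k\|+R,\qquad
R:=\frac{D^2}{2\eta}+\sum_j\Big(\frac\eta2\|q_j-h_j\|^2-\frac{\|d_j-u_j\|^2}{2\eta}\Big).\tag{7}
$$

We check that $\mathbb ER\le r\vartheta$. In Variant P, we have $\|w_j-\omega(a)\|\le Br/\gamma$. Hence $\mathbb E\|q_j-h_j\|^2\le(G+B^2r/\gamma)^2$, and
$$
\mathbb ER\le D(G+B^2r/\gamma)\sqrt n=r\vartheta .
$$
In Variant E, Lemma 3.1(a) gives $\|w_j-\hat w_j\|\le B\|d_j-u_j\|/(2\gamma)$. Hence
$$
\frac\eta2\|q_j-h_j\|^2\le\eta\|\hat v_j\|^2+\frac{\eta B^4}{4\gamma^2}\|d_j-u_j\|^2 .
$$
Since $\eta\le\gamma/B^2$, the negative term in $R$ absorbs the last term. Therefore
$$
\mathbb ER\le\frac{D^2}{2\eta}+\eta nG^2\le\frac32DG\sqrt n+\frac{B^2D^2}{2\gamma}\le r\vartheta .
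$$

Next, let $H(z):=F_r(x_k+z)+M(a+Az)$, with $\tilde M$ in place of $M$ in Variant P. The step $d_j$ is fixed before $\theta_j$, $\zeta_j$ and $\hat v_j$ are drawn. By Fact 2.2 and scalar integration in each coordinate,
$$
\mathbb E\langle q_j,d_j\rangle=\mathbb E[H(z_j)-H(z_{j-1})].
$$
Each $e_i$ is $L_i$-Lipschitz when $L_i<\infty$. Assumption 1.1(c) thus gives $e(S(x_k+z_n))\le e(a+Az_n)+\beta r^2/2$. By Lemma 3.1(c), $\Phi(x_{k+1})\le H(z_n)+\beta r^2/2$, while $H(0)=\Phi(x_k)$. Combining these facts with (7), we obtain
$$
\mathbb E\Phi(x_{k+1})\le\mathbb E\Phi(x_k)-r\,\mathbb E\|\bar q_k\|+r\vartheta+\beta r^2/2.\tag{8}
$$
This proves (b).

(c) We have $\Phi(x_1)-\inf\Phi\le\Delta_\gamma+2Gr$. Summing (8) gives
$$
\frac1K\sum_k\mathbb E\|\bar q_k\|\le\frac{\Delta_\gamma+2Gr}{rK}+\vartheta+\frac{\beta r}2 .
$$
In the selected epoch, put $v:=\frac1n\sum_j\nabla F(\xi_j)$. Almost surely these gradients exist. Since $\|\xi_j-x\|\le2r$, we have $v\in\partial_{2r}F(x)$. The vectors $\hat v_j-\nabla F(\xi_j)$ are martingale differences with second moments at most $G^2$. Their average therefore has expected norm at most $G/\sqrt n\le\vartheta$, which proves (6). ∎

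## 5 Applications

### 5.1 Optimal complexity for an arbitrary separable regularizer

**Theorem 5.1 (Optimal complexity).** Let $F$ satisfy Assumption 1.1(a), and let $\phi$ be any proper lower semicontinuous separable function. Suppose that $(F+\phi)(x_1)-\inf(F+\phi)\le\Delta<\infty$. Let $\delta>0$, $0<\epsilon\le G$, and $\gamma:=\delta/(6G)$.

Then Variant P returns a $(\gamma,\delta,\epsilon)$-critical point $p$, with probability at least $3/4$, using
$$
O\Big(\frac{(\Delta+G\delta)\,G^2}{\delta\,\epsilon^3}\Big)\tag{9}
$$
stochastic gradients and evaluations of $\operatorname{prox}_{\gamma\phi}$. The implied constant is absolute. On the same event, $\mathcal M_{\gamma,\delta}(\hat x)\le\epsilon$ for some $\hat x$ with $\|\hat x-p\|\le\gamma\epsilon$.

*Proof.* Take $g=\phi$, $S=\mathrm{Id}$, $B=1$ and $\beta=0$. Since $\phi\ge\inf J-F$, its threshold is infinite. For all $x$ and $y$,
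$$
F(x)+\phi(y)+\frac{\|x-y\|^2}{2\gamma}\ge\inf J-G\|x-y\|+\frac{\|x-y\|^2}{2\gamma}\ge\inf J-\frac{\gamma G^2}2.\tag{10}
$$
With $r:=\delta/6=\gamma G$, this gives $\Delta_\gamma+2Gr\le\Delta+G\delta$. Choose
$$
K:=\Big\lceil\frac{72(\Delta+G\delta)}{\delta\epsilon}\Big\rceil,\qquad
n:=\Big\lceil\Big(\frac{48G}{\epsilon}\Big)^2\Big\rceil,\qquad
l:=\Big\lceil\log_2\frac{12G}{\epsilon}\Big\rceil .
$$
Round $\bar w_k$ by $l$ bisection steps, and set $w:=\omega(c)$ and $p:=c-\gamma w$. Then $w\in\partial_{\rm P}^\gamma\phi(p)$ holds exactly. The first two terms of (6) and the bisection error are each at most $\epsilon/12$. Hence
$$
\mathbb E\|v+w\|\le\epsilon/4.\tag{11}
$$

Whenever $\|v+w\|\le G$, we have $\|w\|\le2G$, so $\|p-x\|\le r+2\gamma G=3r$. In that case $v\in\partial_{5r}F(p)$. Markov's inequality now proves the first assertion, and $Kn$ has the order (9). The last assertion follows from (4), because $5r+\gamma\epsilon\le\delta$. ∎

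**Remark 5.2 (Optimality of the rate and of $\gamma$).** For $\phi=0$, Definition 2.3 is Goldstein stationarity. In that case $\Omega(\Delta G^2\delta^{-1}\epsilon^{-3})$ stochastic gradients are necessary when $\epsilon$ is at most a small constant times $\min\{G,G^2\delta/\Delta\}$ [3]. Hence (9) is optimal in this range whenever $\Delta\ge G\delta$.

Criticality becomes stronger as $\gamma$ grows, and the order $\delta/G$ cannot be improved. Take $F=G|\cdot|$ and $\phi=-\frac G2|\cdot|$, a rescaling of an example in [13]. Every proximal point has $|p|\ge\gamma G/2$. If $\gamma>2\delta/G$, the residual in Definition 2.3 is therefore always $G/2$.

The next corollary gives an asymptotic guarantee of the kind asked about in [13], for Lipschitz $F$ and separable $\phi$. It needs no smoothing function and no Sard-type condition.

**Corollary 5.3 (Fréchet stationarity of cluster points).** In the setting of Theorem 5.1, let $p_t$ be the outputs for parameters $\delta_t\to0$ and $\epsilon_t\in(0,G]$ with $\sum_t\epsilon_t<\infty$. Suppose that $F$ and $\phi$ are lower regular and that $\partial_{\rm L}\phi$ is outer semicontinuous on $\operatorname{dom}\phi$. Then, almost surely, every cluster point $\bar p\in\operatorname{dom}\phi$ of $(p_t)$ satisfies $0\in\partial_{\rm F}(F+\phi)(\bar p)$.

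*Proof.* By (11), $\sum_t\|v_t+w_t\|<\infty$ almost surely. In particular, $v_t\in\partial_{\delta_t}F(p_t)$ for all large $t$. Along a suitable subsequence, $p_t\to\bar p$, $v_t\to\bar v\in\partial_{\rm C}F(\bar p)$, and $w_t\to-\bar v\in\partial_{\rm L}\phi(\bar p)$.

Lower regularity gives $\partial_{\rm C}F=\operatorname{conv}\partial_{\rm L}F=\partial_{\rm F}F$. Thus $0\in\partial_{\rm F}F(\bar p)+\partial_{\rm F}\phi(\bar p)\subset\partial_{\rm F}(F+\phi)(\bar p)$. ∎

### 5.2 Composition with a linear map

The following result covers, for example, the Potts penalty $\lambda\|Ax\|_0$ and nonconvex anisotropic total variation. It does not use the proximity operator of the composite term.

**Corollary 5.4 (No constraint qualification).** Let Assumption 1.1 hold with $S(x)=Ax+b$ and $\|A\|\le1$. Suppose that $F$ and $g$ are bounded below. For $\delta>0$ and $0<\epsilon\le G$, put $\Delta':=J(x_1)-\inf F-\inf g+G\delta$. Then Variant E returns $(x,p)$ such that, with probability at least $3/4$,
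$$
\|Ax+b-p\|\le\delta,\qquad\operatorname{dist}\big(0,\partial_\delta F(x)+A^{\mathsf T}\partial_{\rm P}g(p)\big)\le\epsilon .
$$
The number of iterations is $O\big(\Delta'G^2\delta^{-1}\epsilon^{-3}+(\Delta'/(\delta\epsilon))^{3/2}\big)$, with an absolute constant.

*Proof.* Take $r:=\delta/4$, $\gamma:=\delta^2/(128\Delta')$, and $K:=\lceil16\Delta'/(r\epsilon)\rceil$. Let $n$ be the least integer with $\vartheta\le\epsilon/32$. Then $n=O\big(G^2/\epsilon^2+\sqrt{\Delta'/(\delta\epsilon)}\big)$, which gives the iteration count.

The right side of (6) is at most $\epsilon/8$. Hence the residual exceeds $\epsilon$ with probability at most $1/8$.

Put $a:=S(x)$. By the definition of $e$ and Theorem 4.1(b),
$$
\tfrac\gamma2\,\mathbb E\|\omega(a)\|^2\le\mathbb E\Phi(x)-\inf F-\inf g\le\Delta'+(K-1)r\vartheta\le2\Delta'.
$$
Thus $\gamma\|\omega(a)\|>\delta/2$ has probability at most $16\gamma\Delta'/\delta^2=1/8$. Outside this event, Theorem 4.1(a) gives $\|a-p\|\le2r+\gamma\|\omega(a)\|\le\delta$. ∎

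### 5.3 A deterministic rate for nonlinear composite models

The main example in [13] has the form $J=h+\psi\circ\mathfrak S+\phi$, with $\psi$ weakly convex. The variable smoothing bounds of [1, 13] need order $\epsilon^{-3}$ iterations to bring both the residual and the smoothing parameter below $\epsilon$. For convex $\psi$ and $\phi$, the exponent $5/2$ is known from min-max methods [7]. For separable functions, that exponent requires no convexity of any kind.

**Corollary 5.5 (Deterministic $O(\epsilon^{-5/2})$ bound).** Let $h$ and $\mathfrak S$ be Lipschitz with Lipschitz derivatives. Let $\psi$ be separable and Lipschitz, and let $\phi$ be separable, proper and lower semicontinuous. Suppose that $J(x_1)-\inf J\le\Delta<\infty$. For $\epsilon\in(0,1]$, Variant E deterministically finds $x,x',y$ with $\|x-x'\|\le\epsilon$, $\|\mathfrak S(x)-y\|\le\epsilon$, and
$$
\operatorname{dist}\big(0,\ \nabla h(x)+{\rm D}\mathfrak S(x)^{\mathsf T}\partial_{\rm P}\psi(y)+\partial_{\rm P}\phi(x')\big)\le\epsilon .
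$$
It uses $O(\epsilon^{-2})$ linearizations of $(h,\mathfrak S)$ and $O(\epsilon^{-5/2})$ products with Jacobians and their transposes. The constants depend only on $\Delta$ and the Lipschitz constants.

*Proof.* Take $F=0$, $G=0$, $S=(h,\mathfrak S,\mathrm{Id})$, and $g(t,y,x')=t+\psi(y)+\phi(x')$. The Lipschitz constant $L_\psi$ is the Euclidean norm of the vector of coordinate Lipschitz constants of $\psi$. By the Cauchy–Schwarz inequality, Assumption 1.1(c) holds with $\beta=\operatorname{Lip}(\nabla h)+L_\psi\operatorname{Lip}({\rm D}\mathfrak S)$.

Put $G_0:=\operatorname{Lip}(h)+L_\psi\operatorname{Lip}(\mathfrak S)$. The envelope of $\psi$ is at least $\psi-\gamma L_\psi^2/2$. Together with the computation (10), this gives $\Delta_\gamma\le\Delta+\gamma(L_\psi^2+G_0^2)/2$.

Choose $r=\gamma:=\epsilon/(\beta+B+L_\psi+G_0+2)$. Then suitable $K=O(\epsilon^{-2})$ and $n=O(\epsilon^{-1/2})$ make the right side of (6) at most $\epsilon$. Since $F=0$, the iterates are deterministic. Select the epoch with the smallest $\|A^{\mathsf T}\bar w_k\|$.

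Write $w=(1,w',w'')$. Then $\|w'\|\le L_\psi$, and the residual bound gives $\|w''\|\le G_0+1$. By Theorem 4.1(a), $\|p-S(x)\|\le Br+\gamma\|w\|\le\epsilon$. Take $y$ and $x'$ to be the last two components of $p$. ∎

## 6 Block-separable regularizers

Let $\phi(x)=\sum_b\phi_b(x_b)$, where the blocks $x_b$ partition the coordinates. Suppose that each $\phi_b$ is proper, lower semicontinuous, and of one of the following types:

1. a function of one variable;
2. $\psi_b(\|\cdot\|)$, with $\psi_b$ nondecreasing on $[0,\infty)$;
3. convex;
4. finite and concave.

Type 2 includes the group versions of $\ell_0$, $\ell_q$, SCAD and MCP. The box argument of Theorem 3.2 does not apply to such blocks, but the convex majorant of Lemma 3.1 has an analogue. In this section $e$ and $W$ refer to $\phi$.

**Lemma 6.1 (Convex majorants with proximal slopes).** Let $\gamma$ be below the prox-boundedness threshold of $\phi$. For every $a$, there is a convex function $M\ge e$ with $M(a)=e(a)$ and $\gamma^{-1}$-Lipschitz gradient, such that every $z$ admits $c$ with
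$$
\|c-a\|\le2\|z-a\|,\qquad\nabla M(z)\in W(c).
$$

*Proof.* It suffices to treat one block. For type 1, use Lemma 3.1. For type 3, take $M=e$ and $c=z$.

For type 4, the function $e=\inf_u\big(\phi(\cdot+u)+\|u\|^2/(2\gamma)\big)$ is concave. Any $w\in W(a)$ satisfies $e(z)\le e(a)+\langle w,z-a\rangle+\|z-a\|^2/(2\gamma)$, so $w$ is a supergradient of $e$ at $a$. Take $M(z)=e(a)+\langle w,z-a\rangle$ and $c=a$.

For type 2, put $\chi(t):=\psi_b(|t|)$. For $t\ge0$ we have $\operatorname{prox}_{\gamma\chi}(t)\subset[0,t]$. For every unit vector $\xi$, moreover, $e(t\xi)=e_\chi(t)$ and $W_\chi(t)\xi\subset W(t\xi)$.

Apply Lemma 3.1 to $\chi$ with anchor $\|a\|$. The running slope satisfies $s(0)=0$ and $s\ge0$ on $[0,\infty)$. Hence $M(z):=M_\chi(\|z\|)$ is a convex majorant of $e$ that is tight at $a$. Write $z=\|z\|\xi$. Then $\nabla M(z)=s(\|z\|)\xi$, and this mapping is $\gamma^{-1}$-Lipschitz.

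By Lemma 3.1(d), $s(\|z\|)\in W_\chi(t)$ for some $t$ between $\|a\|$ and $\|z\|$. The point $c:=t\xi$ satisfies $\nabla M(z)\in W(c)$ and $\|c-z\|\le\|z-a\|$. ∎

**Theorem 6.2 (Optimal complexity for blocks).** Let $F,\Delta,\delta,\epsilon,\gamma$ be as in Theorem 5.1, and let $\phi$ be block-separable as above. Suppose that the functions $M$ and points $c$ of Lemma 6.1 are available. Then a $(\gamma,\delta,\epsilon)$-critical point can be found with probability at least $3/4$. The method uses (9) stochastic gradients and gradients of majorants, followed by one convex minimization over a ball that does not involve $F$.

*Proof.* Put $r:=\delta/6$ and $\Phi:=F_r+e$. In an epoch with anchor $x$, take $M$ from Lemma 6.1. Set $Q:=2G+\|\nabla M(x)\|$, $\eta:=r/(Q\sqrt n)$, and $u_1:=0$. For $j=1,\dots,n$, query $\hat v_j$ at $x+\theta_ju_j+r\zeta_j$ and set
$$
q_j:=\hat v_j+\nabla M(x+u_j),\qquad u_{j+1}:=\Pi_r(u_j-\eta q_j).
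$$
The next anchor $x^+$ is $x+u_j$ for a uniformly chosen $j\in\{1,\dots,n\}$.

Let $\hat v$ be the average of the $\hat v_j$. Let $u^*$ minimize $f(u):=\langle\hat v,u\rangle+M(x+u)$ over $\|u\|\le r$. Put $w:=\nabla M(x+u^*)$ and $\lambda:=\|\hat v+w\|$. The optimality condition gives $\langle\hat v+w,u^*\rangle=-r\lambda$. By convexity, $f(u^*)\le f(0)-r\lambda$.

Condition on $x$. Since $r/\gamma=G$, we have $\mathbb E\|q_j\|^2\le Q^2$. Also $\mathbb E\langle\hat v_j,u_j\rangle=\mathbb EF_r(x+u_j)-F_r(x)$. Lemma A.1 with $h=0$, the convexity of $M$, and $M\ge e$ give
$$
\mathbb E\Phi(x^+)\le F_r(x)+\mathbb Ef(u^*)+\frac{rQ}{\sqrt n}\le\Phi(x)-r\,\mathbb E\lambda+\frac{rQ}{\sqrt n}.
$$
Moreover, $\|\nabla M(x)\|\le\lambda+\|\hat v\|+G$, so $Q\le4G+\mathbb E\lambda$. For $n\ge4$ we conclude that
$$
\mathbb E\Phi(x^+)\le\Phi(x)-\frac r2\,\mathbb E\lambda+\frac{4Gr}{\sqrt n}.
$$

Run $K$ epochs and select one uniformly. Only the minimizer $u^*$ of that epoch has to be computed. Define $v\in\partial_{2r}F(x)$ as in Theorem 4.1(c). Using (10), we get
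$$
\mathbb E\|v+w\|\le\frac{2(\Delta+G\delta)}{rK}+\frac{9G}{\sqrt n}\le\frac\epsilon4
$$
for $K:=\lceil96(\Delta+G\delta)/(\delta\epsilon)\rceil$ and $n:=\lceil(72G/\epsilon)^2\rceil$.

Lemma 6.1 gives $c$ with $\|c-x\|\le2r$ and $w\in W(c)$. Put $p:=c-\gamma w$, so that $w\in\partial_{\rm P}^\gamma\phi(p)$. With probability at least $3/4$ we have $\|v+w\|\le\epsilon$. On this event $\|p-x\|\le4r$, and hence $v\in\partial_\delta F(p)$. ∎

## 7 Concluding remarks

For Lipschitz $F$, adding an arbitrary lower semicontinuous separable function does not increase the order of the stochastic oracle complexity. This holds even though an exact proximal subgradient of that function is required. The proof uses two facts: a scalar proximity operator is monotone, and a short path lies in a box of comparable size.

The results have three limitations. They assume that $F$ is globally Lipschitz, whereas [13] assumes only local Lipschitz continuity. No matching lower bound is proved here for Corollary 5.5 or for the second term in Corollary 5.4. Finally, the rank function and rank constraints are not covered, and we do not know whether the uniform bound (9) holds for them.

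## Appendix A. A basic fact on projected steps

**Lemma A.1 (Extragradient inequality; [14, 15]).** Let $\|u\|\le\rho$, $d:=\Pi_\rho(u-\eta h)$, and $u^+:=\Pi_\rho(u-\eta q)$. For every $y$ with $\|y\|\le\rho$,
$$
2\eta\langle q,d-y\rangle\le\|u-y\|^2-\|u^+-y\|^2-\|d-u\|^2+\eta^2\|q-h\|^2 .
$$

*Proof.* Add the two projection inequalities and Young's inequality:
$$
\begin{aligned}
2\eta\langle q,u^+-y\rangle&\le\|u-y\|^2-\|u^+-y\|^2-\|u^+-u\|^2,\\
2\eta\langle h,d-u^+\rangle&\le\|u-u^+\|^2-\|d-u^+\|^2-\|d-u\|^2,\\
2\eta\langle q-h,d-u^+\rangle&\le\eta^2\|q-h\|^2+\|d-u^+\|^2 .\qquad∎
\end{aligned}
$$

## References

[1] A. Böhm, S. J. Wright. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.* 188 (2021).

[2] G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787 (2026).

[3] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML* (2023); arXiv:2302.03775.

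[4] D. Davis, D. Drusvyatskiy, Z. Shi. Stochastic optimization over proximally smooth sets. *SIAM J. Optim.* 35 (2025).

[5] Y. Ding, Y. Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026).

[6] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.* 13 (1977).

[7] W. Kong, R. D. C. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. *SIAM J. Optim.* 31 (2021).

[8] X. Wang, Z. Wang. Every proximal mapping is a resolvent of level proximal subdifferential. *Optim. Lett.* 18 (2024).

[9] M. Li, T. Tsuchiya, K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328 (2026).

[10] T. Liu, T. K. Pong, A. Takeda. A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems. *Math. Program.* 176 (2019).

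[11] Z. Liu, C. Chen, L. Luo, B. K. H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. *ICML* (2024).

[12] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 23 (2022).

[13] K. Kume, I. Yamada. Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms. arXiv:2609.03950 (2026).

[14] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15 (2004).

[15] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS* (2013).

[16] R. T. Rockafellar, R. J-B Wets. *Variational Analysis.* Springer (1998).

[17] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.* 5 (1955).

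[18] Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS* (2019).

[19] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML* (2020).

[20] H. Zou, R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* 36 (2008).
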